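# Varying Coefficient Models With Outcome-Dependent Visits: Identification From Three Covariate Levels and Optimal Rates

Claude

*Autonomous unpublished manuscript*

In longitudinal studies, whether a subject is measured often depends on the value that the measurement would take. We consider the model $Y(t)=\beta_0(t)+X^T\beta(t)+\epsilon(t)$, where the covariates are time-independent with nonsingular covariance, the errors are independent of the covariates, and the visit rate is an unknown positive function of time and the current response. For any bounded error density with locally integrable logarithm, the intensity of the observed measurements identifies $\beta(t)$ if and only if $X^T\beta(t)$ does not take exactly two values. The proof rests on an identity that eliminates both the visit rate and the unknown error density. We then obtain minimax rates, assuming smooth error densities, overlap of the covariates, bounds on the visit rate and a second moment condition on the visit counts. The visit rate need not be smooth. With $n$ subjects, about $N$ measurements and smoothness $s$, the pointwise rate is $n^{-1/2}+N^{-s/(2s+1)}$ when three covariate levels have separated effects, which is the rate for noninformative visits. Without separation, it is $n^{-1/4}+N^{-s/(4s+1)}$ for designs with equally spaced levels along a basis of directions. Under further conditions, we also treat the baseline curve and covariate-dependent visits.

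KEY WORDS: Identifiability; Informative observation times; Longitudinal data; Minimax rates; Nonignorable missing data; Time-independent covariates.

## 1. INTRODUCTION

Consider a longitudinal sample of $n$ independent, identically distributed subjects. For the $i$th subject, a covariate vector $X_i\in R^k$ with distribution $Q$ is recorded at entry, and responses $Y_{ij}$ are recorded at visit times $t_{ij}\in[0,1]$. We write $\mathcal N_i$ for the point process of the pairs $(t_{ij},Y_{ij})$. The number of visits per subject is of order $m\ge1$, and $N=nm$.

A standard model for such data is the varying coefficient model of Hoover, Rice, Wu, and Yang (1998),
$$Y(t)=\beta_0(t)+X^T\beta(t)+\epsilon(t),\tag{1}$$
where $\epsilon$ is a mean zero process independent of $X$. Chiang, Rice, and Wu (2001) exploited the fact that time-independent covariates are available for all $n$ subjects at every time. They computed one set of weights from these covariates and used it to smooth each coefficient separately. The benchmark rate for a mean curve of smoothness $s$ is
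$$\rho_n=n^{-1/2}+N^{-s/(2s+1)};$$
see Cai and Yuan (2011) and, for recent developments, Gupta and Sriperumbudur (2026).

This theory requires visit times that are unrelated to the responses. In the opioid detoxification trial analyzed by Chiang et al., the response is a withdrawal score, and some scheduled measurements were missed. If the severity of withdrawal affects attendance, smoothing the observed scores is in general inconsistent.

We therefore let visits occur, given $X$, $\epsilon$ and a latent process $\xi\ge0$, at the mean rate $m\,a(t,X)\lambda(t,Y(t))\xi(t)$. Here $a$ and $\lambda$ are positive functions, $E\xi(t)=1$, and $(\epsilon,\xi)$ is independent of $X$. Given $X_i=x$, the process $\mathcal N_i$ then has mean measure $m\,p(t,y\mid x)\,dt\,dy$, where
$$p(t,y\mid x)=a(t,x)\,\lambda(t,y)\,g\big(t,\,y-x^T\beta(t)\big).\tag{2}$$
The function $g(t,\cdot)$ is the density of $\beta_0(t)+\epsilon(t)$ after reweighting by $\xi(t)$. We take (2) as our model, with $\lambda$ and $g$ unknown, and with $a\equiv1$ unless stated otherwise. Neither Poisson visits nor continuous sample paths are assumed.

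Visits that depend on covariates, on the observed history and on latent variables were treated, respectively, by Lin and Ying (2001), Lin, Scharfstein, and Rosenheck (2004), and Sun, Sun, and Liu (2007). Dependence on the current response is harder, because this response is unobserved when no visit occurs. Tang, Little, and Raghunathan (2003) and Zhao and Ma (2022) left the selection mechanism unspecified but used a parametric response distribution. Chen, Ning, and Cai (2015) used a density ratio model. Bickel and Ritov (1991) allowed unknown errors under a known sampling scheme, and Chen, Lin, Yao, and Zhou (2017) estimated the direction of the coefficient vector by ranks. D'Haultfœuille (2010) used covariates as instruments under a completeness condition, which cannot hold for a continuous response and finitely many covariate levels.

The closest identification result that we know is that of Zhang, Zhang, Huang, Schölkopf, and Glymour (2016). They studied additive noise models under outcome-dependent selection by differentiating the log density in a continuous covariate and in the response. That argument does not apply to the arms of a trial and gives no convergence rates.

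Our results have three main features. First, they give a necessary and sufficient condition for identification, with no differentiability: three levels of the linear predictor suffice, and two do not. Second, when three levels are separated, the rate $\rho_n$ is attained although $\lambda$ may be too irregular to estimate. This gives, in particular, a root-$n$ estimator for linear regression with an unknown error density and an unknown nonignorable response probability. Third, we determine the slower minimax rate that applies when all the effects may vanish. As in Chiang et al., the estimators start from weights computed once from the baseline covariates.

Section 2 presents the identity and the estimators. Section 3 gives the identification and risk results, and Section 4 applies them to two designs. Proofs are in the Appendixes.

## 2. ESTIMATION PROCEDURES

### 2.1 An Identity Free of the Nuisance Functions

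For locally integrable functions $L_1,L_2,L_3$ and numbers $v_1,v_2,v_3$, define, with oriented integrals,
$$H(y;L,v)=\int_{y-v_2}^{y-v_3}L_1(z)\,dz+\int_{y-v_3}^{y-v_1}L_2(z)\,dz+\int_{y-v_1}^{y-v_2}L_3(z)\,dz.\tag{3}$$
The three intervals form a closed path, so adding the same function to every $L_j$ leaves $H$ unchanged. Adding constants $c_j$ changes $H$ by a constant.

If $L_j=\ell(\cdot-u_j)$ and $\Lambda$ is a primitive of $\ell$, then
$$H(y;L,v)=\sum_{z\in A}\Lambda(y-z)-\sum_{z\in A'}\Lambda(y-z),\tag{4}$$
where, counting multiplicities,
$$A=\{u_2+v_1,\ u_3+v_2,\ u_1+v_3\},\qquad A'=\{u_1+v_2,\ u_2+v_3,\ u_3+v_1\}.$$
These sets coincide when $v=u$. Thus, if $L_j$ is the log intensity in a group with linear predictor $u_j$, then $H(\cdot;L,u)\equiv0$, whatever $\lambda$ and $g$ may be.

### 2.2 Weighted Groups and Local Ratios

To form groups from general covariates, choose a probability measure $\nu$ and points $x_0=0,x_1,\ldots,x_J$ such that the translates $\nu_j=\nu(\cdot-x_j)$ satisfy $\nu_j\le MQ$ for a constant $M$. For a trial with several arms, $\nu$ is a point mass. Choose weights $w_{ij}\in[0,M]$ to minimize
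$$D_j=\sup_U\Big|\frac1n\sum_{i=1}^n w_{ij}1_{[X_i\in U]}-\nu_j(U)\Big|,\tag{5}$$
where $U$ ranges over all sets $\{x:x^Tb\ge c,\ x^Tb'\ge c'\}$. This is a form of calibration (Deville and Särndal 1992). Put
$$f_j(t,y)=\int a(t,x)\,g(t,y-x^T\beta(t))\,\nu_j(dx),\qquad r_j=f_j/f_0,\qquad L_j=\log r_j.$$
When $a\equiv1$,
$$f_j(t,y)=f_0\big(t,\,y-x_j^T\beta(t)\big).\tag{6}$$
When $a(t,x)=\exp\{x^T\alpha(t)\}$, the right side is multiplied by $\exp\{x_j^T\alpha(t)\}$.

Fix $t_0$ and an interval $W\subset[0,1]$ of length $h$ containing it. Divide a bounded response interval $B$ into cells $I$ of length $\eta$. Let $\mathbf z(t)$ contain the powers of $(t-t_0)/h$ of orders $0,\ldots,3(q-1)$, where $q$ is specified in Section 3.1, and let $\mathbf e_1=(1,0,\ldots,0)^T$. For $t\in W$ and $y\in I$, set
$$\widehat S_{jI}=\frac1{Nh\eta}\sum_{i=1}^n w_{ij}\int_{W\times I}\mathbf z\mathbf z^T\,d\mathcal N_i,\qquad
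\hat r_j(t,y)=\mathbf z(t)^T\widehat S_{0I}^{-1}\widehat S_{jI}\mathbf e_1.\tag{7}$$
Our assumptions provide a bound $1/K'\le r_j\le K'$ on $W\times B$. We truncate $\hat r_j$ to $[1/(4K'),4K']$, set it to 1 if $\widehat S_{0I}$ is singular, and write $\widehat L_j=\log\hat r_j$.

### 2.3 The Estimator of the Covariate Effects

For a trial value $b\in R^k$, let $v_j=x_j^Tb$ and
$$\widehat{\mathcal C}(b)=\sum\int_{-T}^T\big|H(y;\widehat L(t_0,\cdot),v)\big|\,dy,\tag{8}$$
where the sum is over all triples from $\{0,\ldots,J\}$. For $\Delta>0$, let $\Theta_\Delta$ be the set of $b\in[-M,M]^k$ for which some three of the $x_j^Tb$ are pairwise at least $\Delta$ apart. Our estimator $\hat\beta(t_0)$ minimizes (8) over $\Theta_\Delta$. When the factor $a$ is present, each integral in (8) is replaced by $\inf_c\int_{-T}^T|H-c|\,dy$.

*Remark 1.* The function $\lambda$ is never estimated. It acts as the design density of the polynomial fit (7), and such a fit reproduces polynomials for any design density. Each $\hat r_j(t_0,y)$ is undersmoothed, and the integration in (3) averages out the extra noise.

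## 3. ASYMPTOTIC PROPERTIES

### 3.1 Assumptions

For $0<s<\infty$, let $q=\lceil s\rceil$. Let $\|f\|_s$ be the largest of the supremum norms of $f,\ldots,f^{(q-1)}$ and the Hölder constant of $f^{(q-1)}$ with exponent $s-q+1$. The case $s=\infty$ stands for functions constant in time. In that case $q=1$ and $h=1$, we read $h^s$ as 0, and exponents are interpreted as limits.

Fix $M\ge1$ and a positive continuous function $\underline c$ on $R$. The following conditions are used for the risk bounds only.

- **A1.** $|X|\le M$. The measure $\nu$ and the points $x_j$ are known, the $x_j$ span $R^k$, and $\nu_j\le MQ$ for all $j$.
- **A2.** $\|\beta_r\|_s\le M$ for $r=1,\ldots,k$, and $\|\partial_e^ig(\cdot,e)\|_s\le M$ for all $e$ and $0\le i\le q$.
- **A3.** $\lambda$ is measurable, $\underline c(y)\le\lambda(t,y)\le M$, and $g(t,e)\ge\underline c(e)$.
- **A4.** For all intervals $W$ and $B$,
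$$E[\mathcal N_i(W\times B)^2\mid X_i]\le M(1+m|W|)\,E[\mathcal N_i(W\times B)\mid X_i].$$

Condition A4 holds, for example, if the visits are conditionally Poisson with rate at most $Mm$. It does not restrict the correlation between a subject's responses.

Positive constants $c$ and $C$ depend only on the quantities fixed in the assumptions, and not on $n$, $m$ or $t_0$. We call the class *rich* if $M$ is sufficiently large and $\underline c(y)\le e^{-y^2}/4$, so that it contains the normal models used in our lower bounds.

### 3.2 Identification

Fix $t$ and suppress it. We allow any measurable regression function $u(x)$ in place of $x^T\beta$. In this subsection, $a$ and $\lambda$ range over positive measurable functions, and $g$ ranges over bounded probability densities with locally integrable logarithm. A quantity is *identified* if it has the same value in all representations of $p(y\mid x)=a(x)\lambda(y)g(y-u(x))$, with equality almost everywhere.

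**Theorem 3.1.**

(a) *Let $a\equiv1$. Then $u$ is identified up to an additive constant if and only if the support of $u(X)$ does not consist of exactly two points. In the linear model with nonsingular $\operatorname{cov}(X)$, the same condition is necessary and sufficient for identification of $\beta$.*

(b) *If $a$ is also unknown, these conclusions hold whenever the true density satisfies $\log g(e)=o(e^2)$ as $|e|\to\infty$. If $g$ is normal, a nonconstant $u$ is not identified up to an additive constant.*

(c) *Let $a\equiv1$ and let $u$ be given. Then $g$ is identified if and only if $u(X)$ is not concentrated on a lattice $c+d\mathbb Z$.*

The negative statements extend to the full distribution of the data when $\mathcal N_i$ is Poisson given $X_i$. Part (b) covers logistic, Laplace and Student errors.

Estimation requires a quantitative version of the theorem. Let $\mathcal C$ be the criterion (8) with $L$ in place of $\widehat L$.

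**Lemma 3.1.** *Under the conditions of Theorem 3.2(a) or (b) below, there are constants $T$ and $c$ such that $\mathcal C(b)\ge c|b-\beta(t_0)|$ for every $b\in\Theta_\Delta$.*

### 3.3 Risks

Write $\sigma^2=n^{-1}+(Nh)^{-1}$.

**Theorem 3.2.** *Suppose that A1–A4 hold and $\beta(t_0)\in\Theta_\Delta$. Take $h=N^{-1/(2s+1)}$ and $\eta\asymp\sigma$, with $T$ and $B$ fixed and sufficiently large.*

(a) *If $a\equiv1$, then $E|\hat\beta(t_0)-\beta(t_0)|\le C\rho_n$.*

(b) *The same bound holds if $a(t,x)=\exp\{x^T\alpha(t)\}$, with $\alpha$ unknown and $\|\alpha_r\|_s\le M$, provided that $\log\underline c(y)=o(y^2)$.*

(c) *If the class in (a) is rich and $\Theta_\Delta$ has an interior point, every estimator has maximal mean absolute error at least $c\rho_n$. This remains true when $\lambda\equiv1$ and $g$ is known.*

The next theorem makes no assumption on the size of the effects.

**Theorem 3.3.** *Let $a\equiv1$. Suppose that A1–A4 hold, with A2 extended to $i\le q+2$, and that the points in A1 are $0,\pm d_1,\ldots,\pm d_k$ for a basis $d_1,\ldots,d_k$. Then there is an estimator $\check\beta(t_0)$ such that*
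$$E|\check\beta(t_0)-\beta(t_0)|\le C\delta_n,\qquad \delta_n=n^{-1/4}+N^{-s/(4s+1)}.$$
*If the class is rich, every estimator has maximal mean absolute error at least $c\delta_n$.*

The design condition holds for three equally spaced doses, and for bounded covariates whose density is bounded below on a known ball.

*Remark 2.* Near a null effect, a change in $\beta$ can be offset to first order by changes in $g$ and $\lambda$. Only terms quadratic in $\beta$ separate them, which accounts for the slower rate.

When $\xi\equiv1$, the baseline curve is $\beta_0(t)=\int e\,g(t,e)\,de$. Theorem 3.1(c) indicates that it needs more than three levels, and its estimation also involves the tails.

- **A5.** The measure $\nu_*=\int_0^1\nu(\cdot-\tau x_1)\,d\tau$ satisfies $\nu_*\le MQ$. Also $|x_1^T\beta(t_0)|\ge\Delta$ and $\lambda\ge1/M$. For a fixed $\zeta\ge1$, we have $\|\partial_e^i\log g(\cdot,e)\|_s\le M(1+|e|)^\zeta$ for $0\le i\le q$, and
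$$|e|^{\zeta-1}/M\le-\operatorname{sign}(e)\,\partial_e\log g(t,e)\le M|e|^{\zeta-1}\quad\text{for }|e|\ge M.$$

The tail conditions cover normal errors ($\zeta=2$) and logistic errors ($\zeta=1$) with smoothly varying location and scale.

**Theorem 3.4.** *Under A5 and the conditions of Theorem 3.2(a), there is an estimator of $\int e\,g(t_0,e)\,de$ with mean absolute error at most $C\rho_n$.*

*Remark 3.* The estimators use $s$ and the bounds in the assumptions, and some constants come from compactness arguments. We do not treat data-driven tuning or confidence intervals. Model (2) allows dropout driven by the error process, through $\xi$, but in general it does not allow dropout driven by past responses.

## 4. APPLICATION TO TWO DESIGNS

Consider a design like that of the opioid trial, with a binary treatment $X^{(1)}$ and a bounded baseline score $X^{(2)}$. Suppose that, in both arms, the score has a density bounded below on a common interval. Take $\nu$ uniform on a short interval of scores in the control arm, and put $x_1=(0,d)^T$, $x_2=(0,2d)^T$ and $x_3=(1,0)^T$ for a small $d>0$.

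The separation condition then holds whenever $d|\beta_2(t_0)|\ge\Delta$. Under A2–A4, the treatment effect $\beta_1(t_0)$ is estimated at the rate $\rho_n$, even where it changes sign. If treatment were the only covariate, a nonzero treatment effect would not be identified from (2). A prognostic baseline covariate thus supplies identification as well as precision.

Next consider ordinary linear regression in which $X$ is always observed and $Y$ is observed with unknown probability $\lambda(Y)$. Attach an independent uniform time to each subject, and take $m=1$ and $s=\infty$. Condition A4 is automatic. Under their remaining conditions, Theorems 3.2 and 3.4 give root-$n$ estimators of the slopes and the intercept, and Theorem 3.3 gives the minimax rate $n^{-1/4}$ when all slopes may vanish.

## APPENDIX A: TWO LEMMAS ON SIGN CHANGES

Counting sign changes is a standard device of total positivity (Karlin 1968). Eliminating unknown functions by differencing goes back to the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973).

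**Lemma A.1.** *Let $\ell$ be locally integrable with $\int e^\ell<\infty$. Let $V$ be bounded, compactly supported and not almost everywhere zero, with at most one change of sign. Then $\ell*V$ is not constant. If $\ell(y)=o(y^2)$, then $\ell*V$ is not affine.*

*Proof.* For a bounded, compactly supported probability density $\kappa$, Jensen's inequality gives
$$(\ell*\kappa)(y)\le\log(e^\ell*\kappa)(y)\to-\infty\quad\text{as }|y|\to\infty.\tag{A.1}$$
This proves both claims when $V$ has one sign.

Otherwise, we may suppose that $V\ge0$ to the left of some $z_0$ and $V\le0$ to its right, with neither part null. The integral $\int e^{\theta(z-z_0)}V(z)\,dz$ passes continuously from $+\infty$ to $-\infty$ as $\theta$ increases, so it vanishes at some $\theta$. The function
$$\kappa(z)=e^{-\theta z}\int_{-\infty}^z e^{\theta z'}V(z')\,dz'$$
is then nonnegative, nonzero and compactly supported, and $\kappa'+\theta\kappa=V$. Hence $F=\ell*\kappa$ satisfies $F'+\theta F=\ell*V$.

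If the right side is constant, $F$ is monotone, contrary to (A.1). If the right side is affine, $F$ is either a polynomial of degree at most two or an affine function plus a multiple of $e^{-\theta y}$. When $\ell=o(y^2)$, also $F=o(y^2)$, so $F$ is affine. This again contradicts (A.1). ∎

**Lemma A.2.** *Let $\ell$ be as in Lemma A.1. Let $u_j,v_j$ be real numbers indexed by any set, with $u$ taking at least three values, and put $L_j=\ell(\cdot-u_j)$. Suppose that $H(\cdot;L,v)\equiv0$ for every triple, or that $\ell=o(y^2)$ and $H(\cdot;L,v)$ is constant for every triple. Then $v-u$ is constant or $v$ is constant.*

*Proof.* Fix a triple. By (4), $H=(\ell*V)'$, where
$$V(y)=\sum_{z\in A}(y-z)_+-\sum_{z\in A'}(y-z)_+.$$
The sets $A$ and $A'$ have equal sums, so $V$ has compact support.

The derivative $V'$ is an integer-valued step function that vanishes at both ends and has total variation at most 6. Each excursion from zero uses at least 2 units of variation, so $V'$ changes sign at most twice. Thus $V$ has at most three monotone pieces. Since it starts and ends at zero, it changes sign at most once. Lemma A.1 gives $V=0$, and hence $A=A'$.

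Equating the sums of $e^{\theta z}$ over $A$ and $A'$, we obtain
$$\det[\,1,\ e^{\theta u},\ e^{\theta v}\,]=0\quad\text{for all }\theta,$$
with rows indexed by the triple. The coefficient of $\theta^2$ is $\det[1,u,v]$. Since it vanishes for all triples, $v=c_0+c_1u$ on the whole index set.

The constant $c_0$ only multiplies the determinant by $e^{\theta c_0}$, so we may drop it. The coefficient of $\theta^3$ is then $\frac12(c_1^2-c_1)\det[1,u,u^2]$. A triple with distinct $u_j$ gives $c_1\in\{0,1\}$. ∎

## APPENDIX B: PROOFS OF THEOREM 3.1 AND LEMMA 3.1

*Proof of Theorem 3.1.* Let $(\tilde a,\tilde\lambda,\tilde g,v)$ be a second representation, and put $\ell=\log g$. For $x$ in a set of full measure,
$$\ell(y-u(x))=\log\tilde g(y-v(x))+w(y)+c(x)\quad\text{for almost all }y,\tag{B.1}$$
where $w$ is locally integrable, and $c\equiv0$ in part (a). By Section 2.1, the function $H$ formed from $\ell(\cdot-u(x))$ and $v(x)$ is zero for every triple in part (a), and constant in part (b).

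A probability density cannot be proportional to a nontrivial translate of itself. By (B.1), $u$ is therefore constant if and only if $v$ is. This settles the case of one support point. For three or more, Lemma A.2 shows that $v-u$ is constant. In the linear model, nonsingularity of $\operatorname{cov}(X)$ then identifies $\beta$.

Suppose that $u$ takes exactly the values $u_1\ne u_2$, and let $\bar u$ be their average. With a normalizing constant $c$, put
$$\tilde g(e)=c\,g(e-u_1/2)\,g(e-u_2/2),\qquad \tilde\lambda(y)=\frac{\lambda(y)}{c\,g(y-\bar u)}.$$
The density $\tilde g$ is admissible, and $\tilde\lambda(y)\tilde g(y-u_j/2)=\lambda(y)g(y-u_j)$ for $j=1,2$. Thus $u$ and $u/2$ cannot be distinguished.

If $g$ is the $\mathrm N(\mu,\tau^2)$ density, let $\tilde g$ be the $\mathrm N(\mu,2\tau^2)$ density. Then $\log g(y-u)-\log\tilde g(y-2u)$ is a function of $y$ plus a function of $u$. These can be absorbed into $\lambda$ and $a$, which completes (b).

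For (c), equation (B.1) with $v=u$ shows that every difference $u(x)-u(x')$ is a period of $\log(g/\tilde g)$. The periods of a locally integrable function form a closed subgroup of $R$. If $u(X)$ is not concentrated on a lattice, this subgroup is $R$, and $\tilde g=g$. If $u(X)\in c+d\mathbb Z$, multiply $g$ by a positive, continuous, nonconstant $d$-periodic function, normalize, and absorb the factor into $\lambda$. ∎

*Proof of Lemma 3.1.* From now on, $R_0$ is a bound on $|x^Tb|$ for $|x|\le2M$ and $b\in[-M,M]^k$. By A2 and A3, $f=f_0(t,\cdot)$ satisfies
$$\int f\le C,\qquad f\text{ is }C\text{-Lipschitz},\qquad c\min_{|z|\le R_0}\underline c(y+z)\le f(y)\le C.$$
Let $\mathcal L$ be the set of logarithms of all such functions. By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal L$ is compact under locally uniform convergence. In case (b), all its members are $o(y^2)$. By (6) and Section 2.1, we may compute $\mathcal C$ from the functions $\ell(\cdot-x_j^T\beta(t_0))$, where $\ell=\log f_0(t_0,\cdot)$.

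If the lemma fails, there are $\ell_l\in\mathcal L$, true values $b_l\in\Theta_\Delta$ and trial values $b_l'\in\Theta_\Delta$ for which the criterion with $T=l$ is less than $|b_l'-b_l|/l$. Pass to a subsequence along which these converge to $\ell$, $b$ and $b'$. Put $u_j=x_j^Tb$ and $v_j=x_j^Tb'$.

Suppose first that $b'\ne b$. In the limit, every $H$ is zero in case (a) and constant in case (b). Since $b'\in\Theta_\Delta$, $v$ is not constant, so Lemma A.2 shows that $v-u$ is constant. As $x_0=0$ and the $x_j$ span $R^k$, we get $b'=b$, a contradiction.

Suppose next that $b'=b$. We may assume that $(b_l'-b_l)/|b_l'-b_l|$ tends to a unit vector $d$. Put $w_j=x_j^Td$. For a triple labeled $1,2,3$, formula (4) shows that $H/|b_l'-b_l|$ converges locally uniformly to
$$\sum_{\rm cyclic}(w_2-w_1)\,\ell(y-u_1-u_2)=(\ell*V)'(y),\qquad V(z)=\sum_{\rm cyclic}(w_2-w_1)1_{[z\ge u_1+u_2]}.$$
This limit is zero in case (a) and constant in case (b). The function $V$ has compact support and at most two nonzero steps, so Lemma A.1 gives $V=0$. If $u_1,u_2,u_3$ are distinct, it follows that $w_1=w_2=w_3$.

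Such a triple exists, and any other index forms such a triple with two of its members. Thus all $w_j$ equal $w_0=0$, which gives $d=0$, again a contradiction. ∎

## APPENDIX C: A TECHNICAL LEMMA

We keep track of two constants, $K$ and $\gamma$, for use in the tails. For a fixed interval $B$, conditions A2 and A3 allow $\gamma=1$ and a fixed $K$.

**Lemma C.1.** *Assume A1, A4 and the bounds on $\beta$ and, if present, on $\alpha$. Let $0<\gamma\le M$ and $K\ge\max(2,|B|)$. Suppose that, for $t\in W$, $y\in B$ and $e$ within $R_0$ of $B$, the quantities $\lambda(t,y)$ and $g(t,e)/\gamma$ lie in $[1/K,K]$. Suppose also that $\|\partial_e^ig(\cdot,e)\|_s\le K\gamma$ on $W$ for these $e$ and $i\le q$.*

*Then we may take $K'=K^C$. There is a nonrandom linear operator $\Pi$, the same for all $j$, that acts on each cell $W\times I$ with supremum norm at most $K^C$ and reproduces polynomials in $t$ of degree at most $3(q-1)$. The functions $r_j^*=\Pi r_j$ satisfy*
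$$|r_j^*-r_j|\le K^C(h^s+\eta).\tag{C.1}$$
*If this bound is at most $1/(2K')$, then for fixed $t\in W$, fixed $\phi$ with $|\phi|\le1$, and $\psi$ the logarithm or the identity,*
$$E\Big|\int_B\phi(y)\{\psi(\hat r_j(t,y))-\psi(r_j^*(t,y))\}\,dy\Big|\le K^C\Big(\frac{\sigma}{\sqrt\gamma}+\frac{\sigma^2}{\gamma\eta}\Big).\tag{C.2}$$
*These conclusions hold for any probability measures $\nu_j\le MQ$, whether or not they are translates.*

*Proof.* Put
$$S_{jI}=\frac1{\gamma h\eta}\int_{W\times I}\mathbf z\mathbf z^T\lambda f_j,\qquad
\Pi f(t,y)=\mathbf z(t)^TS_{0I}^{-1}\frac1{\gamma h\eta}\int_{W\times I}\mathbf z\,f\lambda f_0\quad(y\in I).$$
The eigenvalues of $S_{0I}$ lie in $[K^{-C},K^C]$, which gives the stated properties of $\Pi$. By the chain rule, $r_j$ has Hölder norm in $t$ and Lipschitz constant in $y$ at most $K^C$. On each cell it is therefore within $K^C(h^s+\eta)$ of a polynomial in $t$. This proves (C.1).

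The weights $(d\nu_j/dQ)(X_i)$ are feasible in (5), and the sets $U$ form a Vapnik–Chervonenkis class. For a bounded class of this type, the expected uniform deviation of the empirical measure is $O(n^{-1/2})$ (van der Vaart and Wellner 1996, Section 2.14). Hence $ED_j\le Cn^{-1/2}$.

As a function of $x$, $a(t,x)g(t,y-x^T\beta(t))/\gamma$ is a product of two Lipschitz functions of linear forms. Writing each factor as an integral of indicators, we obtain
$$|\bar S_{jI}-S_{jI}|\le K^CD_j,\qquad\text{where }\bar S_{jI}=E[\widehat S_{jI}/\gamma\mid X_1,\ldots,X_n].\tag{C.3}$$

Let $S_I=(S_{0I},S_{jI})$, define $\bar S_I$ likewise, and let $\widetilde S_I=(\widehat S_{0I},\widehat S_{jI})/\gamma$. Since (7) is scale invariant, $\psi(\hat r_j)=\Psi(\widetilde S_I)$ and $\psi(r_j^*)=\Psi(S_I)$ for a function $\Psi$ bounded by $K^C$. Within distance $K^{-C}$ of $S_I$, the truncation is inactive and the first two derivatives of $\Psi$ are bounded by $K^C$. Consequently, for every $S$,
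$$|\Psi(S)-\Psi(S_I)-\nabla\Psi(S_I)(S-S_I)|\le K^C|S-S_I|^2.$$
Since $D_0$ and $D_j$ are bounded, (C.3) contributes at most $K^Cn^{-1/2}$ to the left side of (C.2).

The centered linear term is $\sum_I(\int_I\phi)\nabla\Psi(S_I)(\widetilde S_I-\bar S_I)$. Given the covariates, it is a centered sum of independent variables, the $i$th of which is bounded before centering by $K^C\mathcal N_i(W\times B)/(Nh\gamma)$. By A4,
$$\frac1{(Nh\gamma)^2}\sum_iE[\mathcal N_i(W\times B)^2\mid X_i]\le K^C\frac{1+mh}{Nh\gamma}=K^C\frac{\sigma^2}{\gamma}.\tag{C.4}$$
The mean absolute value of this term is thus at most $K^C\sigma/\sqrt\gamma$.

Finally, $\sum_I\mathcal N_i(W\times I)^2\le\mathcal N_i(W\times B)^2$. By (C.4), the quadratic term satisfies
$$\eta\sum_IE|\widetilde S_I-\bar S_I|^2\le K^C\frac{\sigma^2}{\gamma\eta}.$$
Adding the three contributions proves (C.2). ∎

## APPENDIX D: PROOFS OF THE RISK BOUNDS

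The targets and estimators are bounded, so it suffices to prove the upper bounds for large $n$.

### D.1 Upper Bounds in Theorem 3.2

Take $T$ from Lemma 3.1 and $B\supset[-T-R_0,T+R_0]$. By (3),
$$\sup_{b\in\Theta_\Delta}|\widehat{\mathcal C}(b)-\mathcal C(b)|\le\mathcal E:=C\sum_j\int_B\Big|\int_0^y(\widehat L_j-L_j)(t_0,z)\,dz\Big|\,dy.$$
Lemma C.1, with $\phi$ an indicator, gives
$$E\mathcal E\le C(h^s+\eta+\sigma+\sigma^2/\eta)\le C\rho_n.$$
Since $\mathcal C(\beta(t_0))=0$, we have $\mathcal C(\hat\beta(t_0))\le2\mathcal E$. Lemma 3.1 now proves (a) and (b). ∎

### D.2 Upper Bound in Theorem 3.3

It suffices to estimate $b(t)=d_r^T\beta(t)$ at $t_0$ for each $r$. Write $\delta=\delta_n$, and take $h=N^{-1/(4s+1)}$ and $\eta\asymp\sigma$. Then $h^s\le\delta$ and $\sigma\le\delta^2$.

With $\ell=\log f_0$, the groups at $\pm d_r$ have $L_\pm(t,y)=\ell(t,y\mp b(t))-\ell(t,y)$. For a smooth, compactly supported $\phi$ and $|v|\le R_0+1$, define
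$$G_\phi(t,v)=\int\{\phi(y-v)L_+(t,y)+\phi(y)L_-(t,y)\}\,dy.$$
Suppressing $t$, we have
$$G_\phi=\int\phi(y)\{\ell(y+v-b)-\ell(y+v)+\ell(y+b)-\ell(y)\}\,dy=-b(v-b)\int\phi''\tilde\ell,$$
where
$$\tilde\ell(y)=\int_0^1\!\!\int_0^1\ell\big(y+\tau_1b+\tau_2(v-b)\big)\,d\tau_1d\tau_2.$$
By Jensen's inequality, $e^{\tilde\ell}$ is integrable. So $\tilde\ell$ is not affine, and $\int\phi''\tilde\ell\ne0$ for some $\phi$. This integral is continuous in $(\ell,b,v)$, which ranges over a compact set because $\ell\in\mathcal L$. Hence there is a fixed finite family $\Phi$ such that
$$c|b(t)||v-b(t)|\le\max_{\phi\in\Phi}|G_\phi(t,v)|\le C|b(t)||v-b(t)|.\tag{D.1}$$
Choose $B$ to contain the supports of all the translates $\phi(\cdot-v)$.

*The estimator.* Let $\mathcal T$ consist of $2q$ equally spaced points of $W$, and let $\|\cdot\|$ be the supremum norm on $W$. For a polynomial $P$ of degree less than $q$ with $\|P\|\le R_0+1$, put
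$$\Gamma(P)=\max_{t\in\mathcal T,\ \phi\in\Phi}|G_\phi(t,P(t))|.$$
Define $\widehat\Gamma$ in the same way from $\widehat L_\pm$. Let $\widehat P$ minimize $\widehat\Gamma(P)+C_1\delta\|P\|$, where $C_1$ is a large constant. We estimate $b(t_0)$ by $\widehat P(t_0)$.

Let $P_0$ be the Taylor polynomial of $b$ at $t_0$, and put $b_*=\|P_0\|$. Then $\|b-P_0\|\le C\delta$.

*Bias.* Put $e_\pm=r_\pm^*-r_\pm$. By (C.1), $|e_\pm|\le C\delta$. Their sum satisfies a sharper bound, because
$$r_++r_--2=b(t)^2\chi(t,y),\qquad
\chi(t,y)=\frac{\int_{-1}^1(1-|\tau|)\,\partial_y^2f_0(t,y+\tau b(t))\,d\tau}{f_0(t,y)}.$$
The extended A2 gives $\|\chi(\cdot,y)\|_s\le C$. Replace $b$ and $\chi(\cdot,y)$ by their Taylor polynomials, and recall that $r_\pm$ vary by $O(\eta)=O(\delta^2)$ in $y$ across a cell. It follows that, on each cell, $r_++r_-$ is within $C\delta(b_*+\delta)$ of a polynomial of degree at most $3(q-1)$. Since the same operator $\Pi$ acts on both ratios,
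$$|e_++e_-|\le C\delta(b_*+\delta).$$
Also $r_\pm=1+O(b_*+\delta)$, so $\log r_\pm^*-L_\pm=e_\pm+O(\delta b_*+\delta^2)$. Using $|\phi(y-v)-\phi(y)|\le C|v|$, we find that replacing $L_\pm$ by $\log r_\pm^*$ changes $G_\phi(t,v)$ by at most $C\delta(b_*+|v|+\delta)$.

*Stochastic error.* Apply (C.2) to the translates of $\phi$ and $\phi'$, and bound a supremum over $v$ by the value at zero plus the integral of the absolute derivative. The stochastic error, maximized over $v$, $\mathcal T$ and $\Phi$, then has expectation at most $C\delta^2$. Thus, simultaneously for all $P$,
$$|\widehat\Gamma(P)-\Gamma(P)|\le C\delta(b_*+\|P\|)+Z\delta^2,\qquad Z\ge1,\quad EZ\le C.\tag{D.2}$$

*Conclusion.* For polynomials of degree less than $q$, compactness gives $\max_{\mathcal T}|P_1P_2|\ge c\|P_1\|\|P_2\|$, since a nonzero product cannot vanish on $\mathcal T$. Moreover,
$$b(P-b)-P_0(P-P_0)=(b-P_0)(P-b-P_0).$$
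So (D.1) gives
$$\Gamma(P)\ge cb_*\|P-P_0\|-C\delta(b_*+\|P\|+\delta),\qquad \Gamma(P_0)\le C\delta(b_*+\delta).$$
Compare the penalized criterion at $\widehat P$ and $P_0$, using (D.2). For $C_1$ large enough,
$$cb_*\|\widehat P-P_0\|+\delta\|\widehat P\|\le C\delta(b_*+Z\delta).$$
Since $\|\widehat P\|\ge\|\widehat P-P_0\|-b_*$, we obtain $(cb_*+\delta)\|\widehat P-P_0\|\le C\delta(b_*+Z\delta)$. Therefore $\|\widehat P-P_0\|\le CZ\delta$, and taking expectations finishes the proof. ∎

### D.3 Lower Bounds in Theorems 3.2 and 3.3

We use the two-point bound: if two data distributions have bounded Kullback–Leibler divergence and their targets differ by $\omega$, then the maximal mean absolute error is at least $c\omega$ (Tsybakov 2009, Theorem 2.2). Fix any $Q$ satisfying A1. For $\lambda\le1$, both of the following schemes satisfy (2) and A4.

- **Scheme I.** Given $X_i$, the process $\mathcal N_i$ is Poisson with intensity $mp$. Put $\theta(t)=\omega\phi((t-t_0)/h)$, where $\phi$ is a smooth bump with $\phi(0)=1$, and $\omega=ch^s$.
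- **Scheme II.** All functions and errors are constant in time. A subject attends with probability $\lambda(Y)$, and then has Poisson visits at rate $m$. Put $\theta(t)=\omega$.

For $s=\infty$, only Scheme II is needed.

For Theorem 3.2(c), let $\lambda\equiv1$ and let $g$ be standard normal. Compare $\beta=b^0$ with $\beta=b^0+(\theta,0,\ldots,0)^T$, where $b^0$ is interior to $\Theta_\Delta$. The divergence is at most $CNh\omega^2$ in Scheme I and $Cn\omega^2$ in Scheme II. The choices $h=N^{-1/(2s+1)}$ and $\omega=cn^{-1/2}$, respectively, give the two terms of $\rho_n$.

For Theorem 3.3, compare
$$\begin{aligned}
&\beta=(\theta,0,\ldots,0)^T,&&g=\mathrm N(0,1),&&\lambda=2^{-1/2},\\
&\beta=(2\theta,0,\ldots,0)^T,&&g=\mathrm N(0,2),&&\lambda=e^{-y^2/4}.
\end{aligned}$$
With $u=x^{(1)}\theta(t)$, the two intensities are
$$p_0=(4\pi)^{-1/2}e^{-(y-u)^2/2},\qquad p_1=p_0\,e^{-u^2/2}.$$
In Scheme I, the divergence is
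$$N\,E\iint p_0\,(u^2/2-1+e^{-u^2/2})\,dy\,dt\le CNh\omega^4.$$
In Scheme II, the distributions given $X$ differ only in the attendance probabilities, $2^{-1/2}$ and $2^{-1/2}e^{-u^2/2}$. The divergence is then at most $Cn\omega^4$. The choices $h=N^{-1/(4s+1)}$ and $\omega=cn^{-1/4}$ give the two terms of $\delta_n$. ∎

### D.4 Proof of Theorem 3.4

Let $b=x_1^T\beta(t_0)$, define $f_*$ from $\nu_*$ as in Section 2.2, and suppress $t_0$. Then $f_*(y)=\int_0^1f_0(y-\tau b)\,d\tau$, so
$$b\,(\log f_*)'=f_0/f_*-f_1/f_*.\tag{D.3}$$
The target equals $\int yf_*(y)\,dy-\beta(t_0)^T\int x\,\nu_*(dx)$. By Theorem 3.2, it suffices to estimate the mean of $f_*$.

We estimate the ratios in (D.3) by (7), with $\nu_*$ as the reference group and $h=N^{-1/(2s+1)}$. Let $\hat b=x_1^T\hat\beta(t_0)$, replaced by $\Delta$ if its absolute value is below $\Delta/2$. Then $E|1/\hat b-1/b|\le C\rho_n$. We describe the construction for $y\ge0$; the other half-line is symmetric.

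For $0\le l\le(\log n)^2$, put
$$B_l=[l,l+1],\qquad \gamma_l=g(t_0,l),\qquad K_l=(2+l)\exp\{(1+l)^{\zeta-1}\}.$$
By A5, $\gamma_l\le C\exp(-cl^\zeta)$. Hence $\sum_lK_l^{C}\sqrt{\gamma_l}$ is uniformly bounded for every fixed $C$.

On these blocks, $\log g$ varies over $W$ by at most $C(\log n)^{2\zeta}h^{\min(s,1)}\le C$ when $s<\infty$, and not at all when $s=\infty$. Condition A5 therefore verifies the hypotheses of Lemma C.1 on $B_l$, with $\gamma=\gamma_l$ and $K=K_l^C$.

For $0\le\tau\le1$, let $D_l(\tau)=\log f_*(l+\tau)-\log f_*(l)$. Estimate it by integrating the estimated right side of (D.3) and dividing by $\hat b$. Use cells of length comparable to $\min(1,\eta_l)$, with $\eta_l$ chosen below. Lemma C.1 gives
$$E|\widehat D_l(\tau)-D_l(\tau)|\le K_l^C\Big(\rho_n+\eta_l+\frac\sigma{\sqrt{\gamma_l}}+\frac{\sigma^2}{\gamma_l\eta_l}\Big).\tag{D.4}$$
If $\eta_l>1$, or if the smallness condition of that lemma fails, (D.4) follows directly from the truncation of the ratios.

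By A5, $D_l(\tau)\le C$ for all $l$, and $D_l(1)\le-1/M$ for $l\ge M+R_0$. Truncate the estimates from above at these bounds, which preserves (D.4). The function $G=f_*/f_*(0)$ satisfies
$$G(l+\tau)=e^{D_0(1)}\cdots e^{D_{l-1}(1)}e^{D_l(\tau)}.$$
Define $\widehat G$ by the same product of estimates, and set it to zero beyond the last block. Replace the factors one at a time, keeping true factors on the left and estimated factors on the right. This gives
$$|\widehat G(l+\tau)-G(l+\tau)|\le C\sum_{i\le l}G(i)\,e^{-c(l-i)}\,|\widehat D_i(\tau_i)-D_i(\tau_i)|,$$
where $\tau_i=1$ for $i<l$ and $\tau_l=\tau$.

We have $G(i)\le K_i^C\gamma_i$, and the integral of $(1+y)G(y)$ beyond the last block is $O(n^{-1})$. Hence, for a constant $C_2$ that does not depend on the $\eta_l$,
$$E\int_0^\infty(1+y)|\widehat G-G|\,dy\le\frac Cn+\sum_lK_l^{C_2}\Big(\gamma_l\rho_n+\gamma_l\eta_l+\sigma\sqrt{\gamma_l}+\frac{\sigma^2}{\eta_l}\Big).$$
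With $\eta_l=\sigma K_l^{C_2+2}$, the right side is at most $C\rho_n$.

Finally, estimate the mean of $f_*$ by $\int y\widehat G/\int\widehat G$, truncated to the bounded range implied by A5. Since $\int G\ge c$, its error is at most $C\int(1+|y|)|\widehat G-G|\,dy$. This proves the theorem. ∎
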